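# Symbolic Models for Nonlinear Networked Control Systems beyond Incremental Asymptotic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borri, Pola and Di Benedetto showed that a networked control system (NCS), whose plant is incrementally globally asymptotically stable on a bounded state space, has finite alternating approximately bisimilar models of any precision. We obtain such models under a strictly weaker condition, rigidity, which allows the plant to remember its initial state and its inputs forever. For input-preserving bisimulations, rigidity is also necessary under a regularity assumption that every state-affine plant satisfies.

We then exploit the limited bandwidth of the network. For $C^1$ plants and fine quantization, a condition on the basins of attraction under *constant* inputs makes the original grid model bisimilar to the NCS. It also gives models of optimal size, up to a constant factor, at precisions down to the quantization step. This condition allows multistability. It is necessary for input-preserving models of all precisions if the equilibria are hyperbolic, the initial set has dense interior, and the sampling time avoids a countable set.

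## 1. Introduction

In a networked control system, plant and controller exchange quantized data over a channel that delays and sometimes loses them. Logical specifications can be enforced on such a system by solving a game on a symbolic (finite) model. When the model is alternating approximately bisimilar to the NCS, strategies transfer in both directions, up to the chosen precision.

The main theorem of Borri, Pola and Di Benedetto [2] provides such models when the plant has a Lyapunov function for incremental global asymptotic stability ($\delta$-GAS) [1]. The authors name this assumption as the chief limitation of their approach. Unstable plants are treated in [3, 4], with simulation in place of bisimulation. Zamani, Mazo, Khaled and Abate [16] lift any bisimilar model of the plant to the NCS, but the bisimilar plant models they draw on again rest on incremental stability, possibly with a dwell time [7]. In all these bisimulation results, trajectories driven by the same input approach one another.

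This paper removes that requirement in two ways.

The first concerns an arbitrary fixed network. We prove that every *rigid* NCS has finite bisimilar models of all precisions (Theorem 5.7). The class contains the $\delta$-GAS plants on bounded state spaces, and also nonlinear consensus networks with a controlled bidirectional topology. Suppose that the input-to-state transition maps are relatively compact in the Lipschitz norm. Then rigidity, the existence of input-preserving models, and uniform entrainment to periodic inputs are equivalent (Theorem 6.2). For state-affine plants whose initial set has interior, such models exist exactly when the trajectories are bounded and the Floquet multipliers do not accumulate at $1$ (Corollary 6.3).

The second uses a feature of the NCS that the proof in [2] leaves unused: finer quantization gives longer messages, and hence longer holding times. For $C^1$ plants, the grid model of [2] is bisimilar to the NCS at fine quantization under a condition that involves constant inputs only. At precisions down to the quantization step, there are also models of optimal size, whose non-transient part has a number of states independent of the precision (Theorem 7.1). The condition is necessary for input-preserving models if the equilibria are hyperbolic, the initial set has dense interior, and the sampling time avoids a countable set (Theorem 7.2).

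Both results cover plants that are neither $\delta$-GAS nor convergent in the sense of [13].

Sections 2–4 fix the notation, the class of NCS and the notion of equivalence. Section 5 constructs models of rigid NCS, and Section 6 proves the converse. Section 7 treats limited bandwidth. Examples and conclusions follow in Sections 8 and 9.

## 2. Notation

We write $\|\cdot\|$ for the infinity norm, $\mathbb N=\{1,2,\dots\}$ and $[a;b]=[a,b]\cap\mathbb N$. For $B\subseteq\mathbb R^n$ we set $[B]_\mu=B\cap\mu\mathbb Z^n$, and $\operatorname{Cov}(B,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$ covering $B$. The symbol $[x]_\mu$ denotes a fixed nearest point of $\mu\mathbb Z^n$ to $x$.

Juxtaposition of maps is composition. For $g:K\to\mathbb R^n$, the supremum norm is $\|g\|_K$ and the Lipschitz constant is $\operatorname{Lip}(g)$.

The set of finite words over $A$, including the empty word, is $A^*$. A function on $A^*$ is *finite-state* if its value at $w$ depends only on the state that some deterministic finite automaton reaches on reading $w$.

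## 3. Networked Control Systems

We consider the NCS $\Sigma$ of [2].

*Plant.* The plant is
$$\dot x=f(x,u),\qquad x(0)\in X_0,$$
where $X_0\subset\mathbb R^n$ is nonempty and bounded, and $u$ ranges over the nonempty finite set $U$ of quantized inputs. As in [4], each $f(\cdot,u)$ is defined on $\mathbb R^n$, locally Lipschitz and forward complete.

*Holder and sensor.* Both are updated at multiples of $\tau>0$, and the holder initially contains $u_0\in U$. We denote by $F_u$ the time-$\tau$ map of $f(\cdot,u)$, which is continuous and injective. The sensor has resolution $\mu_x$, and its range $X$ is bounded with nonempty interior. We use $X$ only to fix the message length.

*Bandwidth, delays and dropouts.* On a channel of capacity $B_{\max}$, sending a measurement takes time
$$\Delta=\lceil\log_2|[X]_{\mu_x}|\rceil/B_{\max}.$$
The other delays of one iteration, including the equivalent delay of boundedly many dropouts, have a sum in $[\delta_{\min},\delta_{\max}]\subset(0,\infty)$. These bounds do not depend on $\mu_x$. An iteration therefore lasts $N\in[N_{\min};N_{\max}]$ sampling intervals, where
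$$N_{\min}=\lceil(\Delta+\delta_{\min})/\tau\rceil,\qquad N_{\max}=\lceil(\Delta+\delta_{\max})/\tau\rceil. \tag{1}$$

## 4. Systems and approximate equivalence

A *system* consists of states, initial states, inputs, transitions, and an output map $H$ into a space $(Y,d_Y)$. The set of $u$-successors of a state $x$ is $\operatorname{Post}_u(x)$. A system is *symbolic* if it has finitely many states and inputs.

**Definition 4.1** [2, 14]. A relation $\mathcal R$ between the states of $S_1$ and $S_2$ is an *alternating $\varepsilon$-approximate ($A\varepsilon A$) simulation* if:

- (i) each initial state of $S_1$ is related to an initial state of $S_2$;
- (ii) related states have outputs at distance at most $\varepsilon$;
- (iii) for $(x_1,x_2)\in\mathcal R$ and each input $u_1$, there is an input $u_2$ such that each state of $\operatorname{Post}_{u_2}(x_2)$ is related to some state of $\operatorname{Post}_{u_1}(x_1)$.

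It is an *$A\varepsilon A$ bisimulation* if $\mathcal R^{-1}$ is an $A\varepsilon A$ simulation too. Borrowing a term from [4], we call it *strong* if it preserves inputs: the input sets agree, and (iii) holds with $u_2=u_1$ in both directions.

The relation constructed in [2] is strong.

## 5. Symbolic models for rigid NCS

We describe $\Sigma$ by the system $S(\Sigma)$ of [2], recording the held input in the state and keeping only reachable states. A state $\xi=(x_1,\dots,x_l;v)$ consists of the samples of one iteration and the held input $v$. Its output is $(x_1,\dots,x_l)$. The distance $d_Y$ is the maximum of the componentwise distances for tuples of equal length, and is infinite otherwise.

The initial states are $(x_0;u_0)$ with $x_0\in X_0$. The $u$-successors of $\xi$ are
$$\xi\cdot(N,u)=(F_vx_l,\dots,F_v^{N-1}x_l,\;F_uF_v^{N-1}x_l;\;u),\qquad N\in[N_{\min};N_{\max}].$$
We call $(N,u)$ a *move*.

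Along the moves $(N_0,u_1),(N_1,u_2),\dots$, the holder is refreshed when the plant is at
$$z_1=F_{u_0}^{N_0-1}x_0,\qquad z_{k+1}=F_{u_k}^{N_k}z_k .$$
The output after $k\ge2$ moves is
$$(F_v^2z,\dots,F_v^Nz,\;F_{u_k}F_v^Nz),\qquad (z,v,N)=(z_{k-1},u_{k-1},N_{k-1}). \tag{2}$$

Let $Z$ be the set of all these *refresh states*, and $K_\Sigma$ its closure. Set $A=U\times[N_{\min};N_{\max}]$ and $G_{(u,N)}=F_u^N$. For $w=a_1\cdots a_l\in A^*$ set $G_w=G_{a_l}\cdots G_{a_1}$. Every $G_w$ maps $Z$ into $Z$, and $K_\Sigma$ into $K_\Sigma$.

An *$\varepsilon$-tracker* is a deterministic finite automaton that reads moves, has outputs in $Y$, and has a starting state $\iota(x_0)$ for each $x_0\in X_0$. We require the outputs of $(x_0;u_0)\cdot p$ and $\iota(x_0)\cdot p$ to be within $\varepsilon$, for every $x_0$ and every finite sequence $p$ of moves.

**Lemma 5.1.** *An $\varepsilon$-tracker defines a symbolic system, with the same states, that is strongly $A\varepsilon A$-bisimilar to $S(\Sigma)$.*

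*Proof.* Take $\iota(X_0)$ as the initial states, and the states $q\cdot(N,u)$ as the $u$-successors of $q$. Relate $(x_0;u_0)\cdot p$ to $\iota(x_0)\cdot p$. Conditions (i) and (ii) are immediate. Condition (iii) holds in both directions by matching $u$ and $N$. ∎

**Definition 5.2.** The NCS $\Sigma$ is *rigid* if there is a compact set $K\supseteq Z$, mapped into itself by every $G_a$, such that:

- (C1) the maps $G_w|_K$, $w\in A^*$, are equicontinuous;
- (C2) in their uniform closure $M$, every idempotent $e=e^2$ is an isolated point of $eMe$.

Under (C1), $M$ is a compact monoid by the Arzelà–Ascoli theorem. An idempotent $e$ is a retraction of $K$ onto a set of steady states. The map $ese$ describes the lasting effect of an excursion $s$ on those states. Condition (C2) says that this effect is either zero or bounded away from zero.

**Proposition 5.3.** *Suppose the plant is $\delta$-GAS on a bounded forward invariant set containing $X_0$. That is, for some $\mathcal{KL}$ function $\beta$, trajectories in this set with the same input satisfy $\|x(t)-x'(t)\|\le\beta(\|x(0)-x'(0)\|,t)$. Then $\Sigma$ is rigid.*

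*Proof.* Let $K$ be the closure of that set. The estimate gives (C1), and shows that $\operatorname{diam}G_w(K)\to0$ as the length of $w$ grows. A nonconstant element of $M$ thus has a neighbourhood containing $G_w$ for only finitely many $w$, so it is isolated in $M$. If $e$ is constant, then $eMe=\{e\}$. ∎

In a rigid NCS the dynamics need not damp rounding errors. We show instead that the errors can be corrected algebraically.

For the rest of this section $\Sigma$ is rigid. Put
$$d(s,t)=\sup_{g\in M}\|gs-gt\|_K .$$
By (C1), this metric induces the uniform topology on $M$. It satisfies $\|s-t\|_K\le d(s,t)$ and $d(psq,ptq)\le d(s,t)$ for all $p,q\in M$. An *ideal* is a possibly empty set $I\subseteq M$ with $MIM\subseteq I$.

The next lemma is the classical stability of compact semigroups [8].

**Lemma 5.4.** *Let $a,x\in M$ with $a\in MxM$. If $x\in aM$, then $a\in xM$. If $x\in Ma$, then $a\in Mx$.*

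*Proof.* Write $x=aq$ and $a=pxp'$, and put $g=qp'$. Then $a=p^kag^k$ for all $k$. Every nonempty compact semigroup contains an idempotent [12], so the closure of $\{(p^k,g^k):k\ge1\}$ contains an idempotent $(\bar p,\bar g)$. We have $a=\bar pa\bar g$ and $\bar g\in gM$. Hence $a=a\bar g\in agM\subseteq xM$. The second assertion is symmetric. ∎

**Lemma 5.5.** *Let $I$ be a nonempty closed ideal with $I^2=I$. There are a nonempty set $J\subseteq I$ and $c>0$ such that:*

- *(a) $I\setminus J$ is a closed ideal;*
- *(b) if $a,b\in I$, $x\in J\cap aMb$, $y\in aMb$ and $d(x,y)<c$, then $x=y$.*

*Proof.* Take a dense sequence $(m_j)$ in $M$, and minimize the continuous function $x\mapsto\sum_j2^{-j}d(m_j,MxM)$ over $I$. For a minimizer $\bar x$, the compact set $M\bar xM$ is maximal among the sets $MxM$ with $x\in I$.

Write $\bar x=x_1x_2$ with $x_1,x_2\in I$. Maximality and Lemma 5.4 give $x_1\in\bar xM$ and $x_2\in M\bar x$. Thus $\bar x=\bar xm\bar x$ for some $m\in M$. Then $e=\bar xm$ is an idempotent of $I$ with $MeM=M\bar xM$.

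Let $J=\{x\in I:e\in MxM\}$. Then $e\in J$, and $I\setminus J$ is an ideal. By (C2), choose $c$ so that $e$ is the only point of $eMe$ at distance less than $c$ from $e$.

For $x\in J$, write $e=pxq$ with $p=ep$ and $q=qe$. For every $y\in M$ we have $pyq\in eMe$, so
$$d(x,y)<c\quad\Longrightarrow\quad pyq=e. \tag{3}$$
Hence $J$ is open in $I$, which proves (a).

In case (b), maximality gives $MaM=MbM=MxM=MeM$. By Lemma 5.4, $a\in xM$ and $b\in Mx$, so $y\in xMx$. Since $x\in MpxqM$, the same lemma gives $p',q'$ with $x=p'px=xqq'$. Therefore, by (3),
$$y=p'(pyq)q'=p'(pxq)q'=x.\qquad∎$$

**Proposition 5.6.** *For every $\eta>0$ there is a finite-state map $h:A^*\to M$ with $d(h(w),G_w)\le\eta$ for all $w$.*

*Proof.* Call a closed ideal $I$ *good* if, for every $\eta>0$, there is a finite-state map $h:A^*\to M\cup\{\bot\}$ such that
$$d(h(w),G_w)\le\eta\ \text{ if }h(w)\ne\bot,\qquad d(G_w,I)\le\eta\ \text{ if }h(w)=\bot .$$
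With the convention $d(\cdot,\emptyset)=\infty$, we must show that $\emptyset$ is good.

The ideal $M$ is good. The intersection of a chain of good ideals is good, because by compactness each open set containing the intersection contains a member of the chain. By Zorn's lemma there is a minimal good ideal $I$. Suppose that $I\neq\emptyset$.

*Cutting words into blocks.* Fix $\eta$ and a corresponding $h$. After adding a new initial state to the automaton, we may assume that $h$ maps the empty word to the identity.

Factor any word as $w=w_1\cdots w_mr$. Here $w_i$ is the shortest prefix of the remaining word on which $h=\bot$, and no prefix of $r$ has value $\bot$. Write $w_i=w'a$ with $a\in A$, and let $\beta_i$ be a fixed nearest point of $I$ to $G_ah(w')$. Since $d(G_ah(w'),G_{w_i})\le\eta$ and $d(G_{w_i},I)\le\eta$,
$$d(\beta_i,G_{w_i})\le3\eta. \tag{4}$$
The $\beta_i$ range over a finite set $B\subseteq I$. The automaton for $h$, restarted after each block, produces them in turn and also gives $h(r)$. Put
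$$s_m=G_{w_m}\cdots G_{w_1},\qquad\sigma_m=\beta_m\cdots\beta_1 ,$$
where empty products are the identity. Thus $G_w=G_rs_m$.

*Step 1: $I^2=I$.* If $m\le1$, output $h(r)\sigma_m$, which is within $4\eta$ of $G_w$. If $m\ge2$, output $\bot$; by (4), $G_w$ is then within $6\eta$ of $M\beta_2\beta_1\subseteq I^2$. This rule is finite-state and $\eta$ is arbitrary. So the closed ideal $I^2\subseteq I$ is good, and it equals $I$ by minimality.

*Step 2: errors do not accumulate.* Take $J$ and $c$ from Lemma 5.5, and let $15\eta<c$. We claim that, for $m\ge1$,
$$\sigma_m\in J\quad\Longrightarrow\quad d(s_m,\sigma_m)\le6\eta. \tag{5}$$
For $m=1$ this follows from (4). Let $m\ge2$ and $\sigma_m\in J$. Then $\sigma_{m-1}\in J$, because $I\setminus J$ is an ideal. Induction and (4) give $d(s_m,\sigma_m)\le9\eta$.

Consider
$$y=\beta_mG_{w_{m-1}}\cdots G_{w_2}\beta_1 .$$
By (4), $d(y,s_m)\le6\eta$, so $d(y,\sigma_m)\le15\eta<c$. Both $y$ and $\sigma_m$ lie in $\beta_mM\beta_1$. Lemma 5.5(b) gives $y=\sigma_m$, which proves (5).

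*Step 3: $I\setminus J$ is good.* For $a,b\in B$, the set $J\cap aMb$ is $c$-separated in a compact space, hence finite. So the products $\sigma_m$ that lie in $J$ take finitely many values. A finite automaton can therefore store $\sigma_m$ until it first enters $I\setminus J$.

Until that moment the automaton outputs $h(r)\sigma_m$, with error at most $7\eta$. At that moment $d(s_m,\sigma_m)\le9\eta$, by (4) and (5). From then on $G_w$ stays within $9\eta$ of the ideal $I\setminus J$, and the automaton outputs $\bot$.

Hence $I\setminus J$ is good, contradicting the minimality of $I$. ∎

We can now prove the main result.

**Theorem 5.7.** *If $\Sigma$ is rigid, then for every $\varepsilon>0$ there is a symbolic system that is strongly $A\varepsilon A$-bisimilar to $S(\Sigma)$.*

*Proof.* Take $h$ from Proposition 5.6 and a finite $\eta$-net in $X_0$. Assign to each $x_0$ a net point $\hat x_0$ within distance $\eta$.

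After zero moves or one move, the tracker stores the exact state of $S(\Sigma)$ reached from $\hat x_0$, together with $\hat x_0$. After $k\ge2$ moves it stores $\hat x_0,N_0,u_{k-1},N_{k-1},u_k$ and the state of the automaton for $h$ on
$$w=(u_1,N_1)\cdots(u_{k-2},N_{k-2}).$$
These data take finitely many values and can be updated from the next move. The output is (2), evaluated at
$$\hat z=h(w)F_{u_0}^{N_0-1}\hat x_0\in K .$$
The true value is $z_{k-1}=G_wF_{u_0}^{N_0-1}x_0$. By (C1), $\|\hat z-z_{k-1}\|\to0$ as $\eta\to0$, uniformly in $x_0$ and in the moves.

The outputs are obtained by applying finitely many continuous maps on the compact sets $K$ and $\overline{X_0}$. So for small $\eta$ we have an $\varepsilon$-tracker, and Lemma 5.1 applies. ∎

**Remark 5.8.** The theorem puts no restriction on $\tau$, $\mu_x$ or the delay bounds. Its model is not a grid model, and the proof gives no bound on its size. Descent through ideals is familiar from finiteness theorems for semigroups, such as those of Brown [5] and of McNaughton and Zalcstein [11]. Proposition 5.6 is an approximate analogue of those theorems. Finite-state approximation of certain products of stochastic matrices goes back to Rabin [15]; see also [6].

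## 6. Necessary conditions

Our converse results concern strong bisimulations. They extend to arbitrary $A\varepsilon A$ bisimulations when the samples reveal the input, in the following sense:

- (V) some compact set contains $X_0$, is mapped into itself by every $F_u$, and contains no point $x$ with $F_ux=F_vx$ for distinct $u,v\in U$.

**Lemma 6.1.** *Suppose $S(\Sigma)$ is strongly $A\varepsilon A$-bisimilar to a symbolic system. Then $K_\Sigma$ is compact, and the following hold.*

- *(a) There is $k\in\mathbb N$ such that $\|F_u^jG_w^{km}z-F_u^jG_w^kz\|\le2\varepsilon$ for all $z\in K_\Sigma$, $j,m\in\mathbb N$ and nonempty $w\in A^*$, where $u$ is the first input of $w$.*
- *(b) Each $z\in K_\Sigma$ has a neighbourhood $O$ in $K_\Sigma$ such that $\|F_u^jG_wz'-F_u^jG_wz\|\le2\varepsilon$ for all $z'\in O$, $j\in\mathbb N$, $u\in U$ and $w\in A^*$.*

*Under (V), there is $\varepsilon_0>0$, independent of the delays, such that "strongly" can be omitted for $\varepsilon\le\varepsilon_0$.*

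*Proof.* Write $\xi\sim\xi'$ if both states are related to one symbolic state $q$. Their outputs are then within $2\varepsilon$. We first show that
$$\xi\sim\xi'\quad\Longrightarrow\quad\xi\cdot(N,u)\sim\xi'\cdot(N,u). \tag{6}$$

Apply (iii) to $(\xi,q)$ and $u$, obtaining a symbolic input $\alpha$. Apply it in the opposite direction to $(q,\xi')$ and $\alpha$, obtaining $u'\in U$. Then $\xi'\cdot(N,u')$ is related to some $q'\in\operatorname{Post}_\alpha(q)$, and $q'$ is related to a $u$-successor of $\xi$. Comparing the lengths of the outputs shows that this successor is $\xi\cdot(N,u)$.

For a strong bisimulation we may take $u'=\alpha=u$. Under (V), the last samples of the two successors are $F_uz$ and $F_{u'}z'$, where $z,z'$ are the preceding samples. Both pairs are within $2\varepsilon$. By compactness this forces $u'=u$ once $\varepsilon$ is small enough. This proves (6).

By (i) and (6), every state of $S(\Sigma)$ is related to some symbolic state. All samples are therefore bounded, and $K_\Sigma$ is compact.

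Let $\mathcal C$ be the family of maximal sets of pairwise $\sim$-related states. Membership of $\xi$ in such a set depends only on which symbolic states are related to $\xi$. Thus $\mathcal C$ is finite. By (6), for each move we can choose a self-map of $\mathcal C$ that sends each set to one containing its image. Let $k=|\mathcal C|!$. Then every self-map $\phi$ of $\mathcal C$ satisfies $\phi^{km}=\phi^k$.

For $z\in Z$ and $u\in U$, choose a state $\xi(z,u)$ with last sample $F_uz$ and held input $u$. Choose also a set $C(z,u)\in\mathcal C$ containing it. For $w=(u_1,N_1)\cdots(u_l,N_l)$, consider the sequence of moves
$$p(w,u)=(N_1,u_2)\cdots(N_{l-1},u_l)(N_l,u).$$
It takes any state with last sample $F_{u_1}z$ and held input $u_1$ to one with last sample $F_uG_wz$ and held input $u$. Further moves with input $u$ produce all the samples $F_u^jG_wz$.

For $p=p(w,u_1)$, the states $\xi(z,u_1)\cdot p^k$ and $\xi(z,u_1)\cdot p^{km}$ lie in one member of $\mathcal C$. With (6), this gives (a) on $Z$, and by continuity on $K_\Sigma$.

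For (b), partition $Z$ into finitely many classes according to $(C(z,u))_{u\in U}$. By (6), the inequality holds for any two points of one class, and hence of its closure. The union of those closures that contain $z$ is a neighbourhood of $z$ in $K_\Sigma$. ∎

To recover rigidity we use the following regularity assumption:

- (R) if $K_\Sigma$ is compact, then the maps $G_w|_{K_\Sigma}$ form a relatively compact set for the norm $\|g\|_{K_\Sigma}+\operatorname{Lip}(g)$.

By the Arzelà–Ascoli theorem, (R) holds if the first and second derivatives of $G_w$ are bounded, uniformly in $w$, on a compact convex set containing $K_\Sigma$. It always holds for plants that are affine in the state, because the restrictions then form a bounded subset of a finite-dimensional space.

**Theorem 6.2.** *Consider the following properties.*

- *(P1) $\Sigma$ is rigid.*
- *(P2) For every $\varepsilon>0$, $S(\Sigma)$ is strongly $A\varepsilon A$-bisimilar to a symbolic system.*
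- *(P3) $K_\Sigma$ is compact, and $\Sigma$ entrains uniformly to periodic inputs: for every $\eta>0$ there is $k\in\mathbb N$ with $\|G_w^{km}-G_w^k\|_{K_\Sigma}\le\eta$ for all $w\in A^*$ and $m\in\mathbb N$.*

*Then (P1)$\Rightarrow$(P2)$\Rightarrow$(P3). Under (R), the three are equivalent. Under (V), these statements remain true with "strongly" omitted.*

*Proof.* The first implication is Theorem 5.7. The second follows from Lemma 6.1(a) with $j=1$, since each $F_u|_{K_\Sigma}$ has a uniformly continuous inverse.

Assume (R) and (P3), and take $K=K_\Sigma$. Then (C1) holds. Moreover $M$ is compact in the Lipschitz norm, so the Lipschitz and uniform topologies agree on $M$. Given an idempotent $e$, choose $\eta>0$ such that every $t\in M$ with $\|t-e\|_K\le2\eta$ satisfies $\operatorname{Lip}(t-e)\le1/2$.

We use the classical "no small subgroups" argument to show that
$$t\in eMe,\quad\|t^m-e\|_K\le2\eta\ \text{ for all }m\in\mathbb N\quad\Longrightarrow\quad t=e. \tag{7}$$
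Let $y\in e(K)$ and $y'=ty$. Both points are fixed by $e$, so
$$\|t^{m+1}y-t^my-(y'-y)\|=\|(t^m-e)y'-(t^m-e)y\|\le\tfrac12\|y'-y\|.$$
Summing over $m\in[1;l]$ gives $\operatorname{diam}K\ge\frac l2\|y'-y\|$ for every $l$. Hence $y'=y$, and $t=te=e$.

Take $k$ from (P3) for this $\eta$. By continuity, the inequality in (P3) holds for every element of $M$. Let $s\in eMe$ be so close to $e$ that $\|s^j-e\|_K\le\eta$ for $j\in[1;k]$. Then (7) applies to $s^k$, so $s^k=e$. All positive powers of $s$ are now among $s,\dots,s^k$, so (7) applies to $s$ as well. Thus $s=e$, which proves (C2). ∎

For plants affine in the state, including bilinear plants, the criterion is spectral.

**Corollary 6.3.** *Let $f(x,u)=D(u)x+b(u)$, and let $X_0$ have nonempty interior. Let $\Lambda$ be the set of all eigenvalues of the linear parts of the maps $G_w$. Then (P2) holds if and only if $Z$ is bounded and $1$ is not an accumulation point of $\Lambda$.*

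*Proof.* Either condition makes $K=K_\Sigma$ compact with nonempty interior. So $\|\cdot\|_K$ is a norm on the affine maps of $\mathbb R^n$, and $M$ is a compact monoid of such maps.

Assume (P2). By (P3), there is $k$ with $|\lambda^{km}-\lambda^k|\le1/4$ for all $\lambda\in\Lambda$ and $m\in\mathbb N$. Let $\lambda\in\Lambda$ satisfy $|\lambda^j-1|\le1/4$ for $j\in[1;k]$. A complex number whose powers all lie within $1/2$ of $1$ equals $1$. Applying this first to $\lambda^k$ and then to $\lambda$ gives $\lambda=1$.

Conversely, let $e$ be an idempotent and let $s\in eMe$ be close to $e$. Then $s$ preserves the affine subspace $e(\mathbb R^n)$. The linear part of this restriction has eigenvalues close to $1$. They lie in $\overline\Lambda$, so they equal $1$. The powers of $s$ are bounded, so this linear part is the identity. The restriction is then a translation with bounded powers, hence the identity. Thus $s=se=e$, and $\Sigma$ is rigid. ∎

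## 7. Symbolic models under limited bandwidth

In this section each $f(\cdot,u)$ is $C^1$, and $\mu_x$ varies while the other data stay fixed. For small $\mu_x$, the number $|[X]_{\mu_x}|$ is at least a constant times $\mu_x^{-n}$. So (1) gives
$$N_{\min}\ge\frac{n\log_2(1/\mu_x)}{\tau B_{\max}}-O(1),\qquad N_{\max}-N_{\min}=O(1). \tag{8}$$

The grid model $S_*(\Sigma)$ of [2] is defined like $S(\Sigma)$, with each $F_u$ replaced by $x\mapsto[F_ux]_{\mu_x}$. We start it from the points $[x_0]_{\mu_x}$, $x_0\in X_0$, and keep its reachable part.

A *sink* is an equilibrium whose Jacobian is Hurwitz. Our hypothesis is:

- (C3) there are finite sets $E_u$ of sinks of $f(\cdot,u)$, with basins of attraction $B_u$, such that $\overline{X_0}\subseteq B_{u_0}$ and $E_v\subseteq B_u$ for all $u,v\in U$.

This condition says nothing about the behaviour of the plant under time-varying inputs.

**Theorem 7.1.** *Assume (C3). There are $\bar\mu,C>0$ and $\ell\in\mathbb N$, independent of $\varepsilon$ and $\mu_x$, such that the following hold for $\mu_x\le\bar\mu$.*

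- *(i) $S_*(\Sigma)$ is symbolic, and is strongly $A\varepsilon A$-bisimilar to $S(\Sigma)$ whenever $\varepsilon\ge C\mu_x$.*
- *(ii) For $\varepsilon\in[\mu_x,1]$, some system with at most $C\operatorname{Cov}(X_0,\varepsilon)$ states is strongly $A\varepsilon A$-bisimilar to $S(\Sigma)$. At most $C$ of its states can be reached by $\ell+2$ or more transitions.*
- *(iii) Every system that is $A\varepsilon A$-bisimilar to $S(\Sigma)$ has at least $\operatorname{Cov}(X_0,\varepsilon)$ states.*

*Proof.* Let $E=\bigcup_uE_u$. Choose $r_0>0$ such that the closed $r_0$-neighbourhood $W$ of $E$ lies in every $B_u$. For $x\in B_u$, let $\pi_u(x)\in E_u$ be the limit of its trajectory.

There are $L\ge1$, $\rho\in(0,1)$ and $0<r\le\min\{r_0,1\}$ with the following property. Let $x\in W$ and $u\in U$, or let $x\in\overline{X_0}$ and $u=u_0$. If $\|y_0-x\|\le r$ and $\|y_{j+1}-F_uy_j\|\le\nu\le r$, then
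$$\|y_j-F_u^jx\|\le L(\rho^j\|y_0-x\|+\nu),\qquad\|F_u^jx-\pi_u(x)\|\le L\rho^j. \tag{9}$$
Indeed, $F_u$ is a contraction, for an adapted norm, on a ball around each sink. By compactness, all the orbits in question enter the concentric balls of half the radius within a fixed number of steps. A Lipschitz bound controls these first steps, and the contraction controls all later ones.

Put $\theta=L\rho^{N_{\min}-1}$. By (8),
$$\theta=O(\mu_x^\kappa),\qquad\kappa=\frac{n\log_2(1/\rho)}{\tau B_{\max}}>0 .$$
Fix $\ell$ with $(\ell+1)\kappa>1$. Choose $\bar\mu$ so that $\mu_x\le\bar\mu$ implies
$$2\theta\le r,\qquad2L\mu_x\le r,\qquad4L\theta^{\ell+1}\le\mu_x .$$
By (9), all refresh states then lie in $W$.

(i) Run $S(\Sigma)$ and $S_*(\Sigma)$ with the same moves. The initial error is at most $\mu_x$. Since $\theta\le1/2$, induction with (9) bounds the error at every refresh instant by $2L\mu_x$. The error at every sample is then at most $3L^2\mu_x$. The samples are bounded, so only finitely many grid states are reachable. Lemma 5.1 applies.

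(ii) Choose an $\frac{r\varepsilon}{2L}$-net in $X_0$ with $O(\operatorname{Cov}(X_0,\varepsilon))$ points. By (9), replacing $x_0$ by its net point $\hat x_0$ changes every sample by at most $\varepsilon/2$.

Let $\hat z_k$ be the refresh states reached from $\hat x_0$. Define $p_1=\pi_{u_0}(\hat x_0)$ and $p_{k+1}=\pi_{u_k}(p_k)$. Then (9) gives $\|\hat z_1-p_1\|\le\theta$ and, inductively,
$$\|\hat z_{k+1}-p_{k+1}\|\le\theta\|\hat z_k-p_k\|+\theta\le2\theta .$$
Applying (9) another $\ell$ times yields
$$\|\hat z_{k+\ell}-G_wp_k\|\le2\theta^{\ell+1},\qquad w=(u_k,N_k)\cdots(u_{k+\ell-1},N_{k+\ell-1}). \tag{10}$$

After $k\le\ell+1$ moves, the tracker stores $\hat x_0$ and all the moves, and outputs the exact samples from $\hat x_0$. After $k\ge\ell+2$ moves, it stores only $p_{k-\ell-1}\in E$ and the last $\ell+2$ moves. These data can be updated from the next move. They determine an estimate of $\hat z_{k-1}$ by (10), and hence an output by (2).

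The additional error is at most $2L\theta^{\ell+1}\le\varepsilon/2$. By (8), the number of possible moves is bounded independently of $\mu_x$. This gives both bounds on the number of states.

(iii) By Definition 4.1(i)–(ii), the balls of radius $\varepsilon$ around the outputs of length one of the initial states cover $X_0$. ∎

In particular, if $X_0$ is finite and $\varepsilon=\mu_x$, the size of the model stays bounded as the precision tends to zero.

**Theorem 7.2.** *Suppose that all equilibria of the fields $f(\cdot,u)$, $u\in U$, are hyperbolic. There is a countable set $\mathcal T$, depending only on these fields, such that the following are equivalent whenever $\tau\notin\mathcal T$ and $X_0$ lies in the closure of its interior.*

1. *Condition (C3) holds.*
2. *For every $\varepsilon>0$ and all sufficiently small $\mu_x$, $S_*(\Sigma)$ is symbolic and strongly $A\varepsilon A$-bisimilar to $S(\Sigma)$.*
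3. *For every $\varepsilon>0$ there is some $\mu_x$ for which $S(\Sigma)$ is strongly $A\varepsilon A$-bisimilar to some symbolic system.*

*Under (V), "strongly" can be omitted in (3).*

*Proof.* Theorem 7.1 shows that the first statement implies the second, and the second clearly implies the third.

*The exceptional set.* Call a bounded trajectory $y$ of $f(\cdot,u)$ *$\tau$-locked* if for each $\eta>0$ there are $T\in\tau\mathbb N$ and $t_0$ such that
$$\|y(t+mT)-y(t)\|\le\eta\qquad(t\ge t_0,\ m\in\mathbb N).$$
Suppose $y$ is also $\tau'$-locked, with $\tau/\tau'$ irrational, and let $T'$ correspond to the same $\eta$. For large $t_1,t_2$, we can choose $m,m'$ so that $t_1+mT$ is arbitrarily close to $t_2+m'T'$. Since $y$ is Lipschitz, $\|y(t_1)-y(t_2)\|\le2\eta$. Hence $y$ converges.

A nonconvergent trajectory is therefore $\tau$-locked for only countably many $\tau$. Let $\mathcal D$ consist of $\mathbb Q^n$ and all equilibria of all the fields. It is countable, since hyperbolic equilibria are isolated. Let $\mathcal T$ be the countable set of $\tau$ for which some nonconvergent constant-input trajectory starting in $\mathcal D$ is $\tau$-locked.

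*Convergence.* Assume the third statement. Let $K_\varepsilon$ be the set $K_\Sigma$ for the quantization chosen at precision $\varepsilon$. (When using (V), consider only $\varepsilon\le\varepsilon_0$.) Each $K_\varepsilon$ is compact. It is the closure of an open set, because the maps $F_u$ are open.

Call $(x,u)$ *attained* if, for every $\varepsilon$, some iterate $F_u^ix$ with $i\ge0$ lies in $K_\varepsilon$. Its trajectory is then bounded. Lemma 6.1(a) with $w=(u,N)$, together with uniform continuity of the flow over one sampling interval, shows that it is $\tau$-locked. If moreover $x\in\mathcal D$, the trajectory converges, necessarily to an equilibrium.

Every pair $(x,u_0)$ with $x\in\overline{X_0}$ is attained, and $x$ is a limit of rational points of $X_0$. By Lemma 6.1(b), for every $\varepsilon$ the samples from $x$ eventually stay within $3\varepsilon$ of some equilibrium. They form a Cauchy sequence, and the set of equilibria is closed. So this trajectory also converges to an equilibrium.

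*The limits are sinks.* Suppose $(x,u)$ is attained and its trajectory converges to $p$. By the stable manifold theorem, there is $\delta>0$ such that every $F_u$-orbit staying within $\delta$ of $p$ lies in the local stable manifold of $p$.

Take $3\varepsilon<\delta$, and apply Lemma 6.1(b) at an iterate of $x$ in $K_\varepsilon$. The resulting neighbourhood contains a nonempty open set $O\subseteq\mathbb R^n$. For large $j$, the open set $F_u^j(O)$ lies in the local stable manifold. That manifold has dimension $n$, so $p$ is a sink.

Each $K_\varepsilon$ is closed and invariant under a positive power of $F_u$, so $p\in K_\varepsilon$ for every $\varepsilon$. Thus $(p,v)$ is attained for every $v\in U$, and $p\in\mathcal D$.

Finally, let $E_u$ be the set of sinks of $f(\cdot,u)$ in the compact set $\bigcap_\varepsilon K_\varepsilon$. It is finite, and the preceding steps show that these sets satisfy (C3). ∎

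**Remark 7.3.** Dwell times are used in [7] to abstract switched systems whose modes are all $\delta$-GAS. Recent input words are used as symbolic states in [9]. Theorem 7.1 borrows both ideas. Here the modes may be multistable, the channel itself supplies the dwell time, and (8) makes the required word length independent of the precision.

## 8. Illustrative examples

*A bistable plant.* Let
$$\dot x=x-x^3+u,\qquad U=\{-1,0,1\},\qquad u_0=0,$$
and let $X_0$ be a compact interval with nonempty interior. For $u=0$ there are sinks at $\pm1$ and a hyperbolic source at $0$. For $u=\pm1$ there is one equilibrium, a globally attracting sink near $\pm1.32$. The plant is not $\delta$-GAS, and (C3) holds exactly when $0\notin X_0$.

Bounded scalar trajectories converge, so $\mathcal T=\emptyset$. Assumption (V) holds on a large interval, since $F_ux$ is strictly increasing in $u$. If $0\notin X_0$, the grid model therefore achieves any precision for small $\mu_x$. If $0\in X_0$, there is a precision that no $A\varepsilon A$-bisimilar symbolic model achieves, whatever the quantization.

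*A consensus network with controlled topology.* Let $X_0\subseteq K=[0,1]^n$ and
$$\dot x_i=\sum_{j\neq i}a_{ij}(u)\,g_{ij}(x_j-x_i).$$
Here $g_{ij}$ is $C^1$, with $g_{ij}(0)=0$ and $g_{ij}'>0$. The weights are nonnegative, and $a_{ij}(u)>0$ if and only if $a_{ji}(u)>0$. We assume neither connectivity nor a conserved average.

Every constant vector is an equilibrium for every input. The plant is therefore neither $\delta$-GAS nor convergent. The agreed value can also depend on the whole input history. For two agents with $g_{ij}(s)=s$, $a_{12}=2+u$, $a_{21}=2-u$ and $|u|\le1$, it is
$$x_1(0)+(x_2(0)-x_1(0))\int_0^\infty(2+u(t))e^{-4t}\,dt .$$
We show that the NCS is rigid for all network parameters.

Every cube $[a,b]^n$ is forward invariant. By the mean value theorem, the difference of two trajectories in $K$ solves a linear consensus equation. Its graph is that of $(a_{ij}(u))$, and its edge weights lie between two positive constants. Hence $G_ax-G_ay=P(x-y)$ for a stochastic matrix $P$. The entries of $P$ vanish between different components of the graph, and are at least a uniform $\gamma\in(0,1]$ within components.

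In any product of such matrices, the positive entries are at least $\gamma^{n-1}$; bounds of this kind appear in Lorenz [10]. To see this, multiply a nonnegative vector by one factor. If its support is a union of components, the support is unchanged and the least positive entry does not decrease. Otherwise the support grows, and the new least positive entry is at least $\gamma$ times the old one. The second case occurs at most $n-1$ times.

Stochasticity gives (C1). Passing to limits, each $s\in M$ has a pattern $\Pi_s\subseteq[1;n]^2$, which is a composition of equivalence relations. For all $x,y\in K$ we have $sx-sy=P(x-y)$ for some stochastic $P$ that is at least $\gamma^{n-1}$ on $\Pi_s$ and zero elsewhere. Since $s(0)=0$, evaluation at the unit vectors shows that $\Pi_s$ is determined by $s$, is locally constant, and respects composition.

Let $e$ be an idempotent. Then $\Pi_e$ is transitive and contains each of its factors. It therefore contains their composition in the reverse order, which is its own inverse. So $\Pi_e$ is an equivalence relation.

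Any $z\in e(K)$ satisfies $z=Pz$ with $P$ positive on each class, so $z$ is constant on each class. If $s\in eMe$ is close to $e$, then $\Pi_s=\Pi_e$, and $s$ fixes every such $z$. Thus $s=se=e$, which proves (C2). Theorem 5.7 now gives finite bisimilar models of every precision.

## 9. Conclusions

Finite bisimilar models of an NCS do not require the plant to forget its past. For a fixed network, rigidity is sufficient, and under (R) it is necessary for input-preserving models. When quantization is refined on a channel of fixed capacity, the constant-input condition (C3) is sufficient and gives models of optimal size up to a constant factor. Under the hypotheses of Theorem 7.2 it is also necessary.

Two questions remain open here: a characterization for plants that satisfy neither (R) nor those hypotheses, and effective size bounds for the models of Theorem 5.7.

## References

[1] D. Angeli. A Lyapunov approach to incremental stability properties. *IEEE Trans. Automat. Control* 47, 2002.

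[2] A. Borri, G. Pola, M. D. Di Benedetto. A symbolic approach to the design of nonlinear networked control systems. *HSCC*, 2012. arXiv:1203.1069.

[3] A. Borri, G. Pola, M. D. Di Benedetto. Integrated symbolic design of unstable nonlinear networked control systems. *IEEE CDC*, 2012. arXiv:1209.0320.

[4] A. Borri, G. Pola, M. D. Di Benedetto. Design of symbolic controllers for networked control systems. *IEEE Trans. Automat. Control* 64, 2019. arXiv:1404.0237.

[5] T. C. Brown. An interesting combinatorial method in the theory of locally finite semigroups. *Pacific J. Math.* 36, 1971.

[6] R. Chadha, A. P. Sistla, M. Viswanathan. Approximating probabilistic automata by regular languages. *CSL*, LIPIcs 119, 2018.

[7] A. Girard, G. Pola, P. Tabuada. Approximately bisimilar symbolic models for incrementally stable switched systems. *IEEE Trans. Automat. Control* 55, 2010. arXiv:0807.5022.

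[8] R. J. Koch, A. D. Wallace. Stability in semigroups. *Duke Math. J.* 24, 1957.

[9] E. Le Corronc, A. Girard, G. Goessler. Mode sequences as symbolic states in abstractions of incrementally stable switched systems. *IEEE CDC*, 2013.

[10] J. Lorenz. A stabilization theorem for dynamics of continuous opinions. *Physica A* 355, 2005.

[11] R. McNaughton, Y. Zalcstein. The Burnside problem for semigroups. *J. Algebra* 34, 1975.

[12] K. Numakura. On bicompact semigroups. *Math. J. Okayama Univ.* 1, 1952.

[13] A. Pavlov, A. Pogromsky, N. van de Wouw, H. Nijmeijer. Convergent dynamics, a tribute to Boris Pavlovich Demidovich. *Systems Control Lett.* 52, 2004.

[14] G. Pola, P. Tabuada. Symbolic models for nonlinear control systems: alternating approximate bisimulations. *SIAM J. Control Optim.* 48, 2009.

[15] M. O. Rabin. Probabilistic automata. *Information and Control* 6, 1963.

[16] M. Zamani, M. Mazo Jr., M. Khaled, A. Abate. Symbolic abstractions of networked control systems. *IEEE Trans. Control Netw. Syst.* 5, 2018. arXiv:1401.6396.
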